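\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Err}{\mathrm{Err}}

\title{Consistency and Overfitting of Hilbert Kernel Estimates\\ with Arbitrary Input Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the input distributions on $\R^d$ for which the interpolating Nadaraya--Watson estimate with kernel $\norm{x-y}^{-\beta}$ is consistent, removing the density assumption of \citet{DGK} and \citet{BKS}. We prove that its overfitting is always catastrophic, benign, or tempered with error linear in the noise level. The Cover--Hart bound holds for all distributions exactly when $\beta\geq d$, and no fixed kernel of any form is universally consistent. We also compute the limiting risks on manifolds and find the benign exponent of separated self-similar distributions.
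\end{abstract}

\tableofcontents

\section{Singular Kernels and Interpolation}\label{sec:intro}

Inverse-distance weighting is a method for predicting a response from scattered observations, introduced in 1968 by Donald Shepard \citep{Shepard}. In learning theory it is a basic example of a predictor that fits noisy data exactly and may still generalize \citep{Belkin}. It also arises as a limit of infinitely wide and deep neural networks \citep{RBU}.

The prediction at $x$ is an average of the observed responses, weighted by the distance to $x$ raised to a power $-\beta$. There is no bandwidth. \citet{DGK} proved that the choice $\beta=d$, called the Hilbert kernel estimate, is consistent whenever the inputs have a density on $\R^d$. This assumption fails for data on lower-dimensional sets, and nearest neighbor and ordinary kernel estimates do not need it \citep{Stone,Devroye}. This paper determines what the estimate does when the input distribution is arbitrary.

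Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ in $\R^d\times\R$, where $X$ has law $\mu$ and $Y$ is bounded. Put $m(x)=\E[Y\mid X=x]$ and $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$.

\begin{definition}[Inverse-distance estimate]
For $\beta>0$ and $x\notin\{X_1,\dots,X_n\}$, let
\begin{align}\label{eq:estimate}
Z_i=\norm{x-X_i}^{-\beta},\qquad W_i=\frac{Z_i}{Z_1+\dots+Z_n},\qquad m_n(x)=\sum_{i=1}^nW_iY_i.
\end{align}
At a sample point $x$, let $m_n(x)$ be the average of the responses observed there. For $Y\in\{0,1\}$, the associated classifier is $g_n=\one\{m_n>1/2\}$.
\end{definition}

\begin{definition}[Consistency]
The estimate is consistent for $\mu$ if
\begin{align}
R_n:=\E\bigl(m_n(X)-m(X)\bigr)^2\longrightarrow0
\end{align}
for every bounded $Y$. It is pointwise consistent for $\mu$ if, for every bounded $Y$, we have $m_n(x)\to m(x)$ in probability at $\mu$-almost every $x$.
\end{definition}

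\subsection*{Setup and notation}
For $Y\in\{0,1\}$, write $g^*=\one\{m>1/2\}$ and $q=\min\{m,1-m\}$. The risk $L_n=\PP\{g_n(X)\ne Y\}$ and the Bayes risk $L^*=\E q(X)$ satisfy
\begin{align}\label{eq:excess}
L_n-L^*=\int(1-2q(x))\,\PP\{g_n(x)\ne g^*(x)\}\dd\mu(x)\leq2\sqrt{R_n}.
\end{align}
In the \emph{label noise model}, $f:\R^d\to\{0,1\}$ is a Borel function and $Y$ is obtained by flipping $f(X)$ independently with probability $p\in[0,1/2)$. The clean error is
\begin{align}
\Err_n(f,p)=\PP\{g_n(X)\ne f(X)\}=\frac{L_n-L^*}{1-2p}.
\end{align}

At an atom of $\mu$, the strong law gives $m_n(x)\to m(x)$. Only the remaining points need study, and we let $\mu_c$ be the restriction of $\mu$ to them. Balls $B(x,r)$ are closed. With $0^{-\beta}=\infty$, define
\begin{align}
U(x)&=\int\norm{x-y}^{-\beta}\dd\mu(y)=\beta\int_0^\infty\frac{\mu(B(x,s))}{s^{\beta+1}}\dd s,\label{eq:U}\\
G_x(r)&=\int\min\Bigl\{1,\frac{r^\beta}{\norm{x-y}^\beta}\Bigr\}\dd\mu(y)
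=\beta r^\beta\int_r^\infty\frac{\mu(B(x,s))}{s^{\beta+1}}\dd s,\label{eq:G}\\
\underline D(x)&=\liminf_{r\downarrow0}\frac{\log\mu(B(x,r))}{\log r}.
\end{align}
Thus $U$ is the Riesz potential of $\mu$ and $\underline D$ is its lower local dimension. If $x$ is not an atom, $G_x$ rises continuously from $0$ to $1$ and is strictly increasing while it is below $1$. For $n\geq2$ we may therefore define $\rho_n(x)$ and $h_n(x)$ by
\begin{align}\label{eq:h}
G_x(\rho_n(x))=\frac1n,\qquad h_n(x)=n\,\mu\bigl(B(x,\rho_n(x))\bigr)\in[0,1].
\end{align}
Both are determined by the masses of the balls around $x$. The number $\rho_n^{-\beta}$ is the natural scale of $Z_1+\dots+Z_n$, and $h_n$ is the expected number of terms that reach this scale on their own.

\section{Main Results}\label{sec:main}
Two conditions on the pair $(\mu,\beta)$ decide the behavior of the estimate. The first controls its bias.

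\begin{condition}\label{cond:bias}
$U(x)=\infty$ for $\mu$-almost every $x$.
\end{condition}

The second controls its variance.

\begin{condition}\label{cond:var}
$\int h_n\dd\mu_c\to0$ as $n\to\infty$.
\end{condition}

Our main result applies to every probability measure on $\R^d$. The names of the three cases are those of \citet{Mallinar}.

\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on $\R^d$ and let $\beta>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{(Catastrophic.)} If Condition~\ref{cond:bias} fails, there are a ball $A$ and a constant $c>0$ such that $\liminf_n\Err_n(\one_A,p)\geq c$ for all $p\in[0,1/2)$.
\item \emph{(Benign.)} If both conditions hold, the estimate is consistent for $\mu$.
\item \emph{(Tempered.)} If Condition~\ref{cond:bias} holds and Condition~\ref{cond:var} fails, then $c=e^{-1}\limsup_n\int h_n^2\dd\mu_c$ is positive. For every Borel $f$ and every $p\in[0,1/2)$,
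\begin{align}\label{eq:tempered}
cp\leq\limsup_{n\to\infty}\Err_n(f,p)\leq p.
\end{align}
\end{enumerate}
In particular, Conditions~\ref{cond:bias} and \ref{cond:var} together are necessary and sufficient for consistency. They are also necessary and sufficient for $L_n\to L^*$ to hold for all binary $Y$.
\end{theorem}

The next theorem relates the three cases to dimension.

\begin{theorem}\label{thm:dim}
Fix $\mu$, and let $D^*$ be the $\mu$-essential supremum of $\underline D$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The catastrophic, benign and tempered exponents form three consecutive intervals, in this order, some of which may be empty. Every $\beta<D^*$ is catastrophic, and no $\beta>D^*$ is.
\item The estimate is pointwise consistent if and only if Condition~\ref{cond:bias} holds and, for $\mu_c$-almost every $x$,
\begin{align}\label{eq:pointwise}
\lim_{r\downarrow0}\frac{\mu(B(x,r))}{G_x(r)}=0.
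\end{align}
In that case $\underline D(x)=\beta$ for $\mu_c$-almost every $x$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consistency, unlike pointwise consistency, does not force $\beta$ to equal the dimension. Appendix~\ref{sec:counter} gives a nonatomic measure of dimension zero for which every $\beta>0$ is benign.
\end{remark}

When nothing is known about $\mu$, the ambient dimension is the smallest safe exponent. From that exponent on, the estimate is asymptotically at least as good as the nearest neighbor rule of \citet{CoverHart}.

\begin{theorem}\label{thm:CH}
If $\beta\geq d$, then for every $\mu$ and every bounded, respectively binary, $Y$,
\begin{align}\label{eq:CH}
\limsup_{n\to\infty}R_n\leq\E\sigma^2(X),\qquad
\limsup_{n\to\infty}L_n\leq\E\bigl[2m(X)(1-m(X))\bigr]\leq2L^*(1-L^*).
\end{align}
If $\beta<d$, both bounds fail for the uniform law on a cube and a suitable $Y$.
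\end{theorem}

One might hope to reach the Bayes risk for all distributions by changing the kernel, or by estimating the exponent from the data. Neither is possible.

\begin{theorem}\label{thm:no}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every Borel function $K:\R^d\times\R^d\to\R$, there is a law of $(X,Y)$, with $\mu$ nonatomic and $Y$ binary, for which the risk of the rule
\begin{align}\label{eq:fixed}
x\longmapsto\one\Bigl\{\sum_{i=1}^n(2Y_i-1)K(x,X_i)>0\Bigr\}
\end{align}
does not converge to $L^*$.
\item There is a law on $[0,1]\times\{0,1\}$ such that $L_n\not\to L^*$ for every measurable choice of the exponent $\beta>0$ as a function of $x$ and the labeled sample.
\end{enumerate}
\end{theorem}

On manifolds the limits can be computed. For $\alpha\in(0,1]$ and $p\in[0,1/2)$, put
\begin{align}\label{eq:Psi}
\Psi_\alpha(p)=\frac1{\pi\alpha}\arctan\frac{p\sin\pi\alpha}{1-p+p\cos\pi\alpha},
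\end{align}
and set $\Psi_\alpha(1/2)=1/2$.

\begin{theorem}\label{thm:exact}
Suppose that for $\mu$-almost every $x$ there is $D(x)\in(0,\beta]$ such that $r^{-D(x)}\mu(B(x,r))$ has a finite positive limit as $r\downarrow0$. Let $\alpha=D(X)/\beta$. Then
\begin{align}
R_n&\longrightarrow\E\bigl[(1-\alpha)\sigma^2(X)\bigr],\\
L_n&\longrightarrow L^*+\E\bigl[(1-2q(X))\Psi_\alpha(q(X))\bigr].
\end{align}
In particular, if $\mu$ has a density on $\R^d$ and $\beta\geq d$, then $\Err_n(f,p)\to\Psi_{d/\beta}(p)$ for every Borel $f$.
\end{theorem}

Since $\Psi_\alpha(p)\to p$ as $\alpha\downarrow0$, the upper bounds in \eqref{eq:tempered} and \eqref{eq:CH} cannot be improved uniformly in $\beta$.

Let us compare these statements with earlier work. Rules of the form \eqref{eq:fixed} go back to the potential function methods of the 1960s; see \citet[Chapter 10]{DGL}. After the consistency theorem of \citet{DGK}, interest in singular kernels returned with \citet{BHM} and \citet{BRT}, who obtained rates for interpolating estimates by adding a bandwidth or a number of neighbors that depends on $n$. For the Hilbert kernel itself, \citet{MitraSire} found logarithmic rates under regularity assumptions. \citet{WangScott} proved consistency on a known Riemannian manifold, using its dimension and geodesic distance, for inputs with a density on it.

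The closest work is that of \citet{BKS}. For inputs with a density and sufficiently regular $f$, they showed that $\beta<d$ can be catastrophic and that $\beta>d$ is tempered, with clean error between a power of $p$ and $p$ times a power of $\log(1/p)$. They suggested that overestimating the intrinsic dimension is safer than underestimating it. Theorems~\ref{thm:main}--\ref{thm:CH} prove this for all distributions, and Theorem~\ref{thm:exact} replaces their two bounds by the limit. We know of no earlier necessary and sufficient condition for consistency.

At a single point $x$, the weights are normalized i.i.d.\ variables, whose theory is classical. Condition \eqref{eq:pointwise} is the criterion of \citet{Breiman} and \citet{OBrien} for the largest term of a sum to be negligible. The constants in Theorem~\ref{thm:exact} come from \citet{Lamperti} and \citet{FJT}. The integrated risk needs bounds that are uniform in $x$, and the classification risk needs control of votes that are nearly tied.

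\subsection{Outline of the paper}
Section~\ref{sec:weights} studies the weights at a fixed point. Section~\ref{sec:proofs} proves Theorems~\ref{thm:main}--\ref{thm:exact}. Section~\ref{sec:examples} applies them to unions of manifolds and to self-similar measures.

\section{Location and Size of the Weights}\label{sec:weights}
In this section $x$ is not an atom of $\mu$. We order the sample as $X_{(1)},\dots,X_{(n)}$ by distance to $x$, breaking ties with independent uniform variables on $[0,1]$. The same subscripts are used for the other quantities attached to these points.

\begin{lemma}\label{lem:potential}
If $\underline D(x)>\beta$, then $U(x)<\infty$. If $U(x)<\infty$, then $\mu(B(x,r))=o(r^\beta)$, and so $\underline D(x)\geq\beta$. If $\beta\geq d$, every $\mu$ satisfies Condition~\ref{cond:bias}.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:U}. The second follows from
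$r^{-\beta}\mu(B(x,r))\leq\int_{B(x,r)}\norm{x-y}^{-\beta}\dd\mu(y)$ and dominated convergence.

Suppose that Condition~\ref{cond:bias} fails. Then there are $M<\infty$ and a cube $Q$ such that the restriction $\nu$ of $\mu$ to $Q\cap\{U\leq M\}$ is nonzero. We have $\iint\norm{x-y}^{-\beta}\dd\nu\dd\nu\leq M$, so that, as above,
\[
(\nu\times\nu)\{\norm{x-y}\leq r\}=o(r^\beta).
\]
Cut $Q$ into $O(r^{-d})$ cells of diameter at most $r$. The left side is at least the sum of the squared masses of the cells, which is at least $cr^d$ by Cauchy--Schwarz. Hence $\beta<d$.
\end{proof}
These facts are classical \citep[Chapter 8]{Mattila}. The counting argument is the one in \citet[Lemma 7]{GuAuffinger}.

The next lemma shows that an infinite potential localizes the weights, even after the $k$ nearest points are removed.

\begin{lemma}\label{lem:local}
Suppose that $U(x)=\infty$. Let $\varphi\geq0$ be a bounded Borel function whose $\mu$-average over $B(x,r)$ tends to zero as $r\downarrow0$. For every fixed $k\geq0$,
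\begin{align}\label{eq:local}
\sum_{i\leq k}\varphi(X_{(i)})\longrightarrow0,\qquad
\frac{\sum_{i>k}Z_{(i)}\varphi(X_{(i)})}{\sum_{i>k}Z_{(i)}}\longrightarrow0
\end{align}
in probability, and hence in mean.
\end{lemma}
\begin{proof}
We may assume $\varphi\leq1$. Fix $a\in(0,1)$ and $0<\epsilon<a/e$. Choose $r_0$ so that the average of $\varphi$ over $B(x,r)$ is at most $\epsilon$ for all $r\leq r_0$. The same bound then holds for open balls. Let $N$ be the number of sample points in $B(x,r_0)$. Since $U(x)=\infty$, the point $x$ is in the support of $\mu$, and $N\to\infty$ almost surely.

Condition on the distance $r$ and the tie-breaking variable $v$ of $X_{(j+1)}$. The first $j$ points, in random order, are then i.i.d.\ with law proportional to
\[
(1-v)\,\mu|_{\{\norm{y-x}<r\}}+v\,\mu|_{B(x,r)}.
\]
On the event $j<N$ we have $r\leq r_0$, so $\varphi$ has mean at most $\epsilon$ under this law. Chernoff's inequality and a union bound show that
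\begin{align}\label{eq:partial}
\sum_{i\leq j}\varphi(X_{(i)})\leq aj\qquad\text{for all }j<N,
\end{align}
except on an event of probability at most $\sum_{j\geq1}(e\epsilon/a)^{aj}$.

Assume \eqref{eq:partial} and $N>k+1$. The first expression in \eqref{eq:local} is at most $ak$. For the second, let $S=\sum_{i>k}Z_{(i)}$ and $u_i=\min\{Z_{(i)},Z_{(k+1)}\}$. The sequence $u_i$ is nonincreasing and has sum at most $(k+1)S$. Summation by parts gives $\sum_{i<N}u_i\varphi(X_{(i)})\leq a\sum_{i<N}u_i$. Therefore
\[
\frac1S\sum_{i>k}Z_{(i)}\varphi(X_{(i)})\leq a(k+1)+\frac{nZ_{(N)}}S.
\]
The variable $Z_{(N)}$ is the smallest kernel value in $B(x,r_0)$, so it does not increase with $n$. Also $S\geq\sum_i\min\{Z_i,M\}-kM$ for every $M$. Since $\E Z_1=\infty$, the strong law gives $S/n\to\infty$. The last term thus tends to zero almost surely. Let $\epsilon\downarrow0$ and then $a\downarrow0$.
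\end{proof}

Put $v_n(x)=\E\sum_iW_i^2$. The following bounds compare it with $h_n(x)$, with constants that do not depend on $x$, $\mu$ or $\beta$.

\begin{lemma}\label{lem:size}
For $n\geq2$,
\begin{align}\label{eq:size-lower}
4v_n(x)\geq\PP\{W_{(1)}>1/2\}\geq e^{-1}h_n(x)^2.
\end{align}
For $\delta\in(0,1)$ with $\delta n\geq2$,
\begin{align}\label{eq:size-upper}
v_n(x)\leq8\delta+\frac{16}\delta\,h_{\lfloor\delta n\rfloor}(x).
\end{align}
\end{lemma}
\begin{proof}
Write $\rho=\rho_n(x)$, $h=h_n(x)$, $B=B(x,\rho)$ and $\zeta_i=\min\{1,\rho^\beta Z_i\}$. Then $\E\zeta_i=1/n$ and $\mu(B)=h/n$, and $\zeta_i=1$ exactly when $X_i\in B$.

The first inequality in \eqref{eq:size-lower} is immediate. The probability that $B$ contains exactly one sample point is $h(1-h/n)^{n-1}\geq h/e$. Given this event, the sum of the other $n-1$ variables $\zeta_j$ has mean
\[
(n-1)\frac{(1-h)/n}{1-h/n}\leq1-h.
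\]
By Markov's inequality, this sum is less than $1$ with conditional probability at least $h$. In that case the point in $B$ outweighs all the others together. This proves \eqref{eq:size-lower}.

Let $A=n\E\zeta_1^2$. Chebyshev's inequality gives $\PP\{\sum_i\zeta_i<1/2\}\leq4A$. Off this event, $W_i\leq2\zeta_i$ for all $i$. Hence $v_n(x)\leq8A$. Splitting according to whether $\zeta_1\leq\delta$, we find
\[
A\leq\delta+n\mu(B(x,\delta^{-1/\beta}\rho)).
\]
Put $n'=\lfloor\delta n\rfloor$. Since $G_x(\delta^{-1/\beta}\rho)\leq G_x(\rho)/\delta\leq1/n'$, we have $\delta^{-1/\beta}\rho\leq\rho_{n'}(x)$. The last term is thus at most $(n/n')h_{n'}(x)\leq2h_{n'}(x)/\delta$.
\end{proof}

Letting $n\to\infty$ and then $\delta\downarrow0$, before or after integration, we obtain
\begin{align}\label{eq:equiv}
v_n(x)\to0\iff h_n(x)\to0,\qquad
\int v_n\dd\mu_c\to0\iff\text{Condition~\ref{cond:var}}.
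\end{align}

\section{Proofs of the Main Theorems}\label{sec:proofs}
Call $x$ \emph{regular} if it is not an atom, $U(x)=\infty$, and the $\mu$-averages of $|m-m(x)|$ and $|\sigma^2-\sigma^2(x)|$ over $B(x,r)$ tend to zero as $r\downarrow0$. As in \citet{Devroye}, we use the Lebesgue--Besicovitch differentiation theorem, by which the last requirement holds $\mu$-almost everywhere for every $\mu$. Under Condition~\ref{cond:bias}, $\mu_c$-almost every point is therefore regular.

\subsection{The squared error}
\begin{proposition}\label{prop:square}
At a regular point, $\E(m_n(x)-m(x))^2=\sigma^2(x)v_n(x)+o(1)$.
\end{proposition}
\begin{proof}
Conditioning on the inputs gives
\[
\E(m_n(x)-m(x))^2=\E\Bigl(\sum_iW_i(m(X_i)-m(x))\Bigr)^2+\E\sum_iW_i^2\sigma^2(X_i).
\]
Apply Lemma~\ref{lem:local} with $k=0$ to $|m-m(x)|$ and to $|\sigma^2-\sigma^2(x)|$, and use $W_i^2\leq W_i$.
\end{proof}

\subsection{The classification error}
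A small bias can reverse a vote that is nearly tied, and for a general $\mu$ we cannot assume that near ties are rare. We therefore bound the error of a weighted majority with a margin. The margin is measured against the weight that remains after the first $k$ voters.

\begin{lemma}\label{lem:majority}
Let $s_1,\dots,s_n$ be i.i.d.\ signs with $\PP\{s_i=-1\}=q\in(0,1/2)$, and put $\theta=1-2q$. Let $w_1\geq\dots\geq w_n>0$, $1\leq k<n$ and $T=\sum_{i>k}w_i$. There is an absolute constant $C$ such that, for $0<\epsilon\leq\theta/2$,
\begin{align}
\PP\Bigl\{\sum_iw_is_i\leq\epsilon T\Bigr\}\leq q+\frac C{\sqrt{kq}}+\frac{4\epsilon}{\theta^2}.
\end{align}
\end{lemma}
\begin{proof}
For any positive weights, the event $\{\sum_iw_is_i<0\}$ is increasing in the set of negative signs. Its probability $F(q)$ therefore satisfies the Moore--Shannon inequality $q(1-q)F'\geq F(1-F)$ \citep[Section 2.5]{Grimmett}. This says that the ratio of $F/(1-F)$ to $q/(1-q)$ is nondecreasing. By symmetry $F(1/2)\leq1/2$, so
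\begin{align}\label{eq:MS}
\PP\Bigl\{\sum_iw_is_i<0\Bigr\}\leq q.
\end{align}

Suppose first that $w_k\geq\epsilon T$. Write $Q(\xi,\lambda)=\sup_a\PP\{a\leq\xi\leq a+\lambda\}$. The Kolmogorov--Rogozin inequality \citep{Rogozin} states that, for independent variables $\xi_i$,
\[
Q\Bigl(\sum_i\xi_i,\lambda\Bigr)\leq C\Bigl(\sum_i\bigl(1-Q(\xi_i,\lambda)\bigr)\Bigr)^{-1/2}.
\]
Here $Q(w_is_i,w_k)=1-q$ for $i\leq k$. Hence $\PP\{0\leq\sum_iw_is_i\leq w_k\}\leq C/\sqrt{kq}$, and we add \eqref{eq:MS}.

Suppose now that $w_k<\epsilon T$. The sum $\sum_{i>k}w_is_i$ has mean $\theta T$ and variance at most $\epsilon T^2$. It thus exceeds $\epsilon T$ except with probability $4\epsilon/\theta^2$. When it does, the event in the lemma requires $\sum_{i\leq k}w_is_i<0$. Apply \eqref{eq:MS} to the first $k$ weights.
\end{proof}

\begin{proposition}\label{prop:class}
If $Y$ is binary, $x$ is regular and $q(x)<1/2$, then
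\begin{align}
\limsup_{n\to\infty}\PP\{g_n(x)\ne g^*(x)\}\leq q(x).
\end{align}
\end{proposition}
\begin{proof}
Realize the labels as $Y_i=\one\{V_i\leq m(X_i)\}$, with independent uniform variables $V_i$, and put $Y_i'=\one\{V_i\leq m(x)\}$. Let $s_i=1$ if $Y_i=g^*(x)$ and $s_i=-1$ otherwise, and define $s_i'$ from $Y_i'$ in the same way. The $s_i'$ are i.i.d., independent of the inputs, and negative with probability $q(x)$. Given the inputs, $s_i\ne s_i'$ with probability $|m(X_i)-m(x)|$.

Fix $k\geq1$ and $\epsilon>0$, and let $T=\sum_{i>k}W_{(i)}$. By the first part of \eqref{eq:local}, the two sequences of signs agree at the $k$ nearest points with probability tending to one. The second part and Markov's inequality then give
\begin{align}\label{eq:coupling}
\PP\Bigl\{\Bigl|\sum_iW_i(s_i-s_i')\Bigr|>\epsilon T\Bigr\}\longrightarrow0.
\end{align}
An error requires $\sum_iW_is_i\leq0$. Its probability is thus at most $\PP\{\sum_iW_is_i'\leq\epsilon T\}+o(1)$. If $q(x)=0$, the first term vanishes for $\epsilon<1$. Otherwise, apply Lemma~\ref{lem:majority} conditionally on the ordered inputs, and then let $\epsilon\downarrow0$ and $k\to\infty$.
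\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:dim} and \ref{thm:CH}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If $U(x)<\infty$, then for all small $\delta>0$,
\begin{align}\label{eq:minority}
\int_{B(x,2\delta)}\norm{x-y}^{-\beta}\dd\mu(y)<\tfrac12U(x)<\infty.
\end{align}
Fix $\delta$ so that the set $F$ on which \eqref{eq:minority} holds has positive measure. Choose a ball $A$ of radius $\delta$ with $c:=\mu(A\cap F)>0$, and take $f=\one_A$. For $x\in A\cap F$ we have $A\subset B(x,2\delta)$, and the strong law gives
\[
m_n(x)\longrightarrow p+\frac{1-2p}{U(x)}\int_A\norm{x-y}^{-\beta}\dd\mu(y)<\frac12.
\]
So $g_n(x)=0\ne f(x)$ eventually, and Fatou's lemma proves the claim.

(b) Integrate Proposition~\ref{prop:square} using bounded convergence. The atoms contribute $o(1)$, so under Condition~\ref{cond:bias},
\begin{align}\label{eq:risk}
R_n=\int\sigma^2v_n\dd\mu_c+o(1).
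\end{align}
By \eqref{eq:equiv}, this tends to zero under Condition~\ref{cond:var}.

(c) Jensen's inequality gives $c>0$. If $W_{(1)}>1/2$, then $g_n(x)=Y_{(1)}$. Given the inputs, this label differs from $f(x)$ with probability $p$ or $1-p$. Thus \eqref{eq:size-lower} yields
\[
\Err_n(f,p)\geq\frac pe\int h_n^2\dd\mu_c\qquad(n\geq2).
\]
In the label noise model $g^*=f$ and $q=p$. The upper bound therefore follows from Proposition~\ref{prop:class} and the reverse Fatou lemma.

The final assertions follow from (a)--(c) and \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
(a) By \eqref{eq:U}, Condition~\ref{cond:bias} persists when $\beta$ increases. Since $W_{(1)}^2\leq\sum_iW_i^2\leq W_{(1)}$, Condition~\ref{cond:var} is equivalent to $\int\E W_{(1)}\dd\mu_c\to0$. The weight
\[
W_{(1)}=\Bigl(\sum_i\bigl(\norm{x-X_{(1)}}/\norm{x-X_i}\bigr)^\beta\Bigr)^{-1}
\]
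is nondecreasing in $\beta$, so Condition~\ref{cond:var} persists when $\beta$ decreases. This gives the order of the three cases. The statements about $D^*$ follow from Lemma~\ref{lem:potential}.

(b) Pointwise consistency implies consistency by bounded convergence, and hence implies Condition~\ref{cond:bias}. Under that condition, Proposition~\ref{prop:square} shows that it is equivalent to $v_n(x)\to0$ for $\mu_c$-almost every $x$; for necessity, take $Y$ nonconstant and independent of $X$. By \eqref{eq:equiv}, this means $h_n(x)\to0$. The ratio in \eqref{eq:pointwise} equals $h_n(x)$ at $r=\rho_n(x)$ and is at most $2h_n(x)$ on $[\rho_{n+1}(x),\rho_n(x)]$. So $h_n(x)\to0$ is equivalent to \eqref{eq:pointwise}.

By \eqref{eq:G}, $G_x$ is locally absolutely continuous, and for almost every $r$,
\[
\frac{d\log G_x(r)}{d\log r}=\beta\Bigl(1-\frac{\mu(B(x,r))}{G_x(r)}\Bigr).
\]
Hence \eqref{eq:pointwise} gives $\log G_x(r)/\log r\to\beta$. Since $\mu(B(x,r))\leq G_x(r)$, we get $\underline D(x)\geq\beta$. The opposite inequality follows from $U(x)=\infty$ and Lemma~\ref{lem:potential}.
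\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CH}]
Let $\beta\geq d$. Condition~\ref{cond:bias} holds by Lemma~\ref{lem:potential}, so the first bound follows from \eqref{eq:risk} and $v_n\leq1$. Proposition~\ref{prop:class} and \eqref{eq:excess} give
\[
\limsup_nL_n\leq\int\bigl(q+(1-2q)q\bigr)\dd\mu=\int2q(1-q)\dd\mu.
\]
Here $q(1-q)=m(1-m)$, and Jensen's inequality gives the last bound in \eqref{eq:CH}.

If $\beta<d$, the uniform law on a cube has finite potential. Theorem~\ref{thm:main}(a) with $p=0$ provides a response with $\sigma^2=0$, $L^*=0$ and $\liminf_nL_n>0$. By \eqref{eq:excess}, also $\liminf_nR_n>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:no}}
\begin{proof}
(a) The restriction of a Borel function to a suitable dense $G_\delta$ set is continuous \citep[Theorem 8.38]{Kechris}. By Mycielski's theorem, every dense $G_\delta$ subset of $\R^d\times\R^d$ contains all pairs of distinct points of some Cantor set $C\subset\R^d$ \citep[Theorem 19.1]{Kechris}. So we may fix a Cantor set $C$ such that $K$ is continuous on $C\times C$ off the diagonal. By a \emph{piece} we mean a nonempty subset of $C$ that is relatively open and closed.

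\emph{Case 1: for some piece $C'$ and some $M>0$, $|K(x,y)|\leq M$ for all distinct $x,y\in C'$.} Let $\mu$ be a nonatomic probability on $C'$, and put $T(x)=\int K(x,y)\dd\mu(y)$. If $\mu\{T\leq0\}>0$, take $Y=1$. At every $x\in C'$ with $T(x)\leq0$, the law of large numbers or the central limit theorem gives
\[
\liminf_n\PP\Bigl\{\sum_iK(x,X_i)\leq0\Bigr\}\geq\frac12,
\]
and the rule is inconsistent. Otherwise, choose $\epsilon>0$ and a Borel set $A\subset C'\cap\{T>\epsilon\}$ with $0<\mu(A)<\epsilon/(2M)$. Take $Y=1-\one_A(X)$. For $x\in A$, the summands in \eqref{eq:fixed} have mean at least $T(x)-2M\mu(A)>0$. The rule therefore eventually predicts $1$ at $x$, where the label is $0$.

\emph{Case 2: on every piece, $|K|$ is unbounded off the diagonal.} We construct pieces $C_u$ indexed by binary words, starting with $C_\emptyset=C$. Suppose that the $2^k$ disjoint pieces of level $k$ have been chosen. By compactness and continuity, there is $M_k<\infty$ such that $|K(x,y)|\leq M_k$ whenever $x$ and $y$ lie in different pieces of this level. In each such piece $C_u$, pick distinct $x,y$ with $|K(x,y)|>2^kM_k$. By continuity, there are disjoint pieces $C_{u0},C_{u1}\subset C_u$ of diameter at most $2^{-k}$ with
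\[
|K|>2^kM_k\qquad\text{on }C_{u0}\times C_{u1}.
\]
Let $\mu$ give mass $2^{-k}$ to each piece of level $k$. Let $Y$ be independent of $X$, with $\PP\{Y=1\}=3/4$.

Take $n=2^k$, and let $C_u$ be the piece of level $k$ containing $X$. Consider the event that $X\in C_{u0}$, one sample point lies in $C_{u1}$, and all others lie outside $C_u$. Its probability is $\frac14(1-1/n)^{n-1}\geq1/(4e)$. On this event a single term determines the sign of the sum in \eqref{eq:fixed}. Given the inputs, that term is negative with probability at least $1/4$. The excess risk is thus at least $1/(32e)$ for every $n=2^k$.

(b) Put $\ell_0=1$ and $\ell_k=\exp(-2(k!)^2)$ for $k\geq1$. Starting from $[0,1]$, replace each interval of level $k-1$ by the two intervals of length $\ell_k$ at its ends. Let $\mu$ give mass $2^{-k}$ to each interval of level $k$. Distinct intervals of level $k$ are at distance at least $\ell_{k-1}/2$. Let $m=3/4$ on the left interval of level $1$ and $m=0$ on the right one, so that $\E Y=3/8$.

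Take $n=2^k$. With probability at least $1/(8e)$, we have $m(X)=3/4$, the interval of level $k$ containing $X$ contains exactly one sample point, and the label of that point is $0$. With probability tending to one, at most $2n/5$ labels equal $1$. We claim that on both events, for large $k$, $g_n(X)=0$ for all $\beta>0$ at once.

Put $\gamma=(2/\ell_{k-1})^\beta$. Every $Z_i$ is at least $1$, and all except $Z_{(1)}$ are at most $\gamma$. If $\gamma\leq3/2$, the labels $1$ carry total kernel value at most $3n/5$, and the labels $0$ carry at least $3n/5$. If $\gamma>3/2$, then for $k$ beyond an absolute constant,
\[
Z_{(1)}\geq\ell_k^{-\beta}\geq\gamma^{k^2/2}\geq n\gamma,
\]
so the nearest label decides. This proves the claim. Along $n=2^k$ we get $L_n-L^*\geq1/(16e)-o(1)$, however $\beta$ is chosen.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
The measure $\mu$ has no atoms, and Condition~\ref{cond:bias} holds by Lemma~\ref{lem:potential}. Fix a regular $x$ at which the assumed limit exists, and write $\alpha=D(x)/\beta$ and $q=q(x)$. By \eqref{eq:risk} and \eqref{eq:excess}, it suffices to show that $v_n(x)\to1-\alpha$ and, when $q<1/2$, that $\PP\{g_n(x)\ne g^*(x)\}\to\Psi_\alpha(q)$.

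If $\alpha=1$, then \eqref{eq:G} shows that $G_x(r)$ is of order $r^\beta\log(1/r)$. So $h_n(x)\to0$, and both limits are zero by \eqref{eq:equiv} and Proposition~\ref{prop:square}.

Let $\alpha<1$ and $\phi(t)=\E e^{-tZ_1}$. The tail $\PP\{Z_1\geq z\}=\mu(B(x,z^{-1/\beta}))$ is asymptotic to a positive multiple of $z^{-\alpha}$. Karamata's theorem and the monotone density theorem \citep[Section XIII.5]{Feller} give, for some $c>0$ and as $t\downarrow0$,
\[
1-\phi(t)\sim ct^\alpha,\qquad-\phi'(t)\sim c\alpha t^{\alpha-1},\qquad\phi''(t)\sim c\alpha(1-\alpha)t^{\alpha-2}.
\]
From $z^{-2}=\int_0^\infty te^{-tz}\dd t$ we get, as in \citet{FJT},
\[
v_n(x)=n\int_0^\infty t\phi''(t)\phi(t)^{n-1}\dd t.
\]
Since $\int_0^\infty t\phi''(t)\dd t=1$, the range $t\geq t_0>0$ contributes at most $n\phi(t_0)^{n-1}\to0$. Near zero, $t\phi''(t)\sim-(1-\alpha)\phi'(t)$, and $-n\int_0^{t_0}\phi'\phi^{n-1}\dd t\to1$. Hence $v_n(x)\to1-\alpha$.

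Now use the signs from the proof of Proposition~\ref{prop:class}. Let $S_n^\pm$ be the sum of $(cn)^{-1/\alpha}Z_i$ over the indices with $s_i'=\pm1$. The expansion of $\phi$ gives
\[
\E e^{-tS_n^+-uS_n^-}\longrightarrow e^{-(1-q)t^\alpha-qu^\alpha}\qquad(t,u\geq0).
\]
Thus $(S_n^+,S_n^-)$ converges in law to $((1-q)^{1/\alpha}S,q^{1/\alpha}S')$, where $S,S'$ are i.i.d.\ positive $\alpha$-stable variables. By \eqref{eq:coupling}, the vote $\sum_iW_is_i$ has the same limit in law as $(S_n^+-S_n^-)/(S_n^++S_n^-)$. This limit has no atom at zero, so the error probability tends to $\PP\{(S/S')^\alpha<q/(1-q)\}$. The variable $(S/S')^\alpha$ has density
\[
\frac{\sin\pi\alpha}{\pi\alpha}\,\frac1{t^2+2t\cos\pi\alpha+1},\qquad t>0
\]
\citep{Lamperti,James}. Its integral over $[0,q/(1-q)]$ is $\Psi_\alpha(q)$.
\end{proof}

\section{Examples of Input Distributions}\label{sec:examples}
Let $\mu=\sum_j\mu_j$ be a finite sum of nonzero measures, where $\mu_j$ has a density on an embedded $C^1$ submanifold of dimension $D_j\geq1$. By differentiation of measures, at $\mu_j$-almost every $x$ both $r^{-D_j}\mu_j(B(x,r))$ and $\mu_j(B(x,r))/\mu(B(x,r))$ have finite positive limits. Theorem~\ref{thm:exact} therefore applies when $\beta\geq\max_jD_j$, and smaller exponents are catastrophic by Theorem~\ref{thm:dim}. If two of the dimensions differ, no exponent is benign.

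We next consider measures whose ball masses oscillate. Take finitely many, and at least two, similarities $f_a$ of $\R^d$ with ratios $\lambda_a\in(0,1)$. Assume that their attractor $F$ is \emph{separated}, meaning that the sets $f_a(F)$ are disjoint. Let $\omega_1,\omega_2,\dots$ be i.i.d.\ letters with $\PP\{\omega_k=a\}=\nu_a>0$. The self-similar measure $\mu$ is the law of the point $x\in\bigcap_kf_{\omega_1}\circ\dots\circ f_{\omega_k}(F)$, and its dimension is
\begin{align}
D=\frac{\sum_a\nu_a\log\nu_a}{\sum_a\nu_a\log\lambda_a}.
\end{align}

\begin{proposition}\label{prop:selfsimilar}
For a separated self-similar measure, $\beta<D$ is catastrophic, $\beta=D$ is benign, and $\beta>D$ is tempered. At $\beta=D$, the estimate is pointwise consistent if and only if $\nu_a=\lambda_a^D$ for all $a$.
\end{proposition}
\begin{proof}
Put $P_k=\nu_{\omega_1}\cdots\nu_{\omega_k}$, $\Lambda_k=\lambda_{\omega_1}\cdots\lambda_{\omega_k}$ and $\xi_k=\log(\lambda_{\omega_k}^\beta/\nu_{\omega_k})$. The $\xi_k$ are bounded and i.i.d., and their mean has the sign of $D-\beta$. We write $\asymp$ for equality up to factors that do not depend on $x$ or $k$.

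The points whose code first differs from $\omega$ at position $k+1$ have total mass $P_k-P_{k+1}\asymp P_k$. By separation, their distance to $x$ lies in $[c\Lambda_k,C\Lambda_k]$ for fixed $0<c<C$. It follows that
\begin{align}\label{eq:ss-balls}
\mu(B(x,c\Lambda_k))\leq P_k\leq\mu(B(x,C\Lambda_k)),\qquad
U(x)\asymp\sum_{k\geq0}e^{-\xi_1-\dots-\xi_k},
\end{align}
and that
\begin{align}\label{eq:ss-G}
G_x(c\Lambda_k)\asymp G_x(C\Lambda_k)\asymp P_k\Sigma_k,\qquad
\Sigma_k=1+\sum_{j=1}^ke^{\xi_k+\dots+\xi_{k-j+1}}.
\end{align}
The series for $U$ converges almost surely if $\beta<D$, by the strong law. It diverges if $\beta\geq D$, since a random walk with bounded steps of nonpositive mean is nonpositive infinitely often. So Condition~\ref{cond:bias} holds exactly when $\beta\geq D$.

For $t\in(0,1)$ let $\tau=\min\{k:P_k\leq t\}$. Then $\nu_{\min}t<P_\tau\leq t$, and $\tau\to\infty$ uniformly as $t\downarrow0$. For a word $u$ of length $j$ and probability $\nu_u$, we claim that
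\begin{align}\label{eq:suffix}
\PP\{\tau\geq j,\ (\omega_{\tau-j+1},\dots,\omega_\tau)=u\}\leq C_0\nu_u,\qquad C_0=1+\frac{\log\nu_{\min}}{\log\nu_{\max}}.
\end{align}
Indeed, if this event occurs with $\tau=k+j$, then $P_k\nu_u\in(\nu_{\min}t,t]$ and the next $j$ letters spell $u$. These two events are independent, and the first occurs for at most $C_0$ values of $k$. Summing over $k$ proves \eqref{eq:suffix}.

\emph{The case $\beta=D$.} The walk is centered, so $\sum_je^{\xi_1+\dots+\xi_j}=\infty$ almost surely. For fixed $J$ and $M$ and all small $t$, \eqref{eq:suffix} gives
\[
\PP\{\Sigma_\tau\leq M\}\leq C_0\,\PP\Bigl\{\sum_{j\leq J}e^{\xi_1+\dots+\xi_j}\leq M\Bigr\}.
\]
Hence $\Sigma_\tau\to\infty$ in probability as $t\downarrow0$. Fix $\delta\in(0,1)$ and take $t=\delta/n$. By \eqref{eq:ss-G}, $G_x(c\Lambda_\tau)\geq1/n$ with probability tending to one. On this event $\rho_n(x)\leq c\Lambda_\tau$, and so $h_n(x)\leq nP_\tau\leq\delta$. This proves Condition~\ref{cond:var}.

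\emph{The case $\beta>D$.} Choose $s\in(0,1]$ with $\kappa=\E e^{s\xi_1}<1$. Subadditivity of $z\mapsto z^s$ and \eqref{eq:suffix} give $\E\Sigma_\tau^s\leq1+C_0\sum_{j\geq1}\kappa^j$. So there is $M\geq1$ such that, for every $t$, we have $G_x(C\Lambda_\tau)\leq MP_\tau$ with probability at least $1/2$. Take $t=1/(Mn)$. On this event $\rho_n(x)\geq C\Lambda_\tau$, and so $h_n(x)\geq nP_\tau\geq\nu_{\min}/M$. Condition~\ref{cond:var} fails.

\emph{Pointwise consistency.} Let $\beta=D$. The ratios $\Lambda_k/\Lambda_{k+1}$ and $P_k/P_{k+1}$ are bounded, so by \eqref{eq:ss-balls} and \eqref{eq:ss-G}, property \eqref{eq:pointwise} is equivalent to $\Sigma_k\to\infty$. If $\nu_a=\lambda_a^D$ for all $a$, then $\Sigma_k=k+1$. Otherwise $\E\xi_1^2>0$, and $\Sigma_{k+1}=1+e^{\xi_{k+1}}\Sigma_k$ is a critical affine recursion, which is known to be recurrent \citep{BBE}. To see this directly, expand as $z\to\infty$:
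\[
\E\log\log(1+e^{\xi_1}z)-\log\log z=-\frac{\E\xi_1^2}{2(\log z)^2}+O\bigl((\log z)^{-3}\bigr).
\]
For large $z_0$, the process $\log\log\Sigma_k$, started at any time when $\Sigma_k>z_0$ and stopped when $\Sigma_k\leq z_0$, is thus a nonnegative supermartingale. It cannot tend to infinity. Hence \eqref{eq:pointwise} fails almost everywhere.
\end{proof}

Table~\ref{tab:examples} collects these examples and the one in the appendix.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Input distribution & Catastrophic & Benign & Tempered\\
\midrule
Density on a manifold of dimension $D$ & $\beta<D$ & $\beta=D$ & $\beta>D$\\
Mixture of dimensions $1\leq D_1<D_2$ & $\beta<D_2$ & None & $\beta\geq D_2$\\
Separated self-similar, dimension $D$ & $\beta<D$ & $\beta=D$ & $\beta>D$\\
Example~\ref{ex:all} & None & All $\beta$ & None\\
\bottomrule
\end{tabular}
\caption{The three cases of Theorem~\ref{thm:main} for several input distributions.}\label{tab:examples}
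\end{table}

\appendix
\section{A Counterexample}\label{sec:counter}
In the examples of Section~\ref{sec:examples}, every exponent above the dimension is tempered. This is false in general, so Condition~\ref{cond:var} cannot be replaced by a comparison of $\beta$ with $D^*$.

\begin{example}\label{ex:all}
There is a nonatomic probability measure on $[0,1]$, with $\underline D=0$ on its support, for which every $\beta>0$ is benign.
\end{example}
\begin{proof}
Let $N_k=\sum_{j=1}^{2^k}2^j$ and $\epsilon_k=4^{-N_k-2}$. Start with $[0,1]$. At level $k\geq1$, replace each interval $[u,u+\ell]$ by the disjoint children
\[
u+\ell\,[4^{-a},4^{-a}+\epsilon_k],\qquad a=1,\dots,N_k.
\]
For each $j\in\{1,\dots,2^k\}$, give $2^j$ of the children the fraction $2^{-k-j}$ of the parent's mass, using the same assignment in every parent. This defines a nonatomic probability $\mu$. All intervals of level $k$ have the same length $\ell_k$.

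Draw $x$ from $\mu$. Let $I_k$ be its interval of level $k$, let $a_k$ be the index of $I_k$ in its parent, and put $T_k=-\log_2\mu(I_k)$. The increments $T_k-T_{k-1}$ are independent and uniform on $\{k+1,\dots,k+2^k\}$. Hence $T_k\leq2^{k+2}$, and $T_k$ takes each integer value with probability at most $2^{-k}$. Since $\ell_k\leq4^{-N_k}$ and $N_k\geq2^{2^k}$, we get $\underline D(x)=0$. By Lemma~\ref{lem:potential}, Condition~\ref{cond:bias} holds for every $\beta$.

Let $F_k$ be the fraction of the mass of $I_{k-1}$ carried by the children with index at least $a_k$. It is independent of $T_{k-1}$ and satisfies $\PP\{F_k\leq s\}\leq s$, so $\E\log_2(1/F_k)<2$. Fix $M$ with $2^M\geq3^\beta$, and let $B_k$ be the event
\[
\log_2n\in\bigl[T_{k-1},\,T_{k-1}+\log_2(1/F_k)+M\bigr]\cup[T_k-M,\,T_k].
\]
Then $\PP(B_k)\leq(M+3)2^{1-k}+(M+1)2^{-k}$. For fixed $k$, the event $B_k$ is empty when $n$ is large. Thus $\PP(\bigcup_kB_k)\to0$ as $n\to\infty$.

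Outside this union, let $k$ be the first level with $T_k>\log_2n$. Then
\[
n\mu(I_k)<2^{-M},\qquad n\mu(I_{k-1})F_k>2^M.
\]
Put $r=\ell_{k-1}4^{-a_k}/2$. The ball $B(x,r)$ lies in $I_{k-1}$ and meets no child other than $I_k$. The ball $B(x,3r)$ contains all children with index at least $a_k$. Therefore $nG_x(r)\geq3^{-\beta}2^M\geq1$, so that $\rho_n(x)\leq r$ and $h_n(x)\leq2^{-M}$. As $M$ can be arbitrarily large, Condition~\ref{cond:var} holds.
\end{proof}
By Theorem~\ref{thm:dim}(b), no exponent is pointwise consistent for this measure. Almost every point has infinitely many bad sample sizes, but each large sample size is bad only on a set of small measure.

\end{document}
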